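\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{\bf Optimal SVD-Truncated Regularized Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many matrix-vector products it takes to approximate the
SVD-truncated solution $x_k=A_k^\dagger b$ of the problem $\min_x\norm{Ax-b}$.
Suppose that $A$ has $n$ columns and $\sigma_{k+1}\le(1-g)\sigma_k$. Our
algorithm uses $O((k\log n+\log(1/\varepsilon))/\sqrt g)$ products, however large
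$\sigma_1/\sigma_k$ is. With high probability its output satisfies
$\norm{A\tilde x_k-b}\le\norm{Ax_k-b}$ and
$\norm{\tilde x_k-x_k}\le\varepsilon\norm{Ax_k-b}/\sigma_k$.
This removes the additive error from a theorem of Boutsidis and Magdon-Ismail,
and it removes the factor $k$ that multiplies $\log(1/\varepsilon)$ in the cost
of block Krylov iteration. We prove a matching lower bound for all randomized
adaptive algorithms, when $n$ is polynomially large in the other parameters.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$, and write the SVD of $A$ as
$A=\sum_{i=1}^{\rho}\sigma_iu_iv_i\T$, with $\sigma_1\ge\dots\ge\sigma_\rho>0$.
Small singular values make the least-squares problem
\[
\min_{x\in\R^n}\norm{Ax-b}
\]
sensitive to noise. A classical remedy is to fix $k<\rho$ and replace $A$ by
$A_k=\sum_{i\le k}\sigma_iu_iv_i\T$. This gives the SVD-truncated solution and
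its residual,
\[
x_k=A_k^\dagger b=\sum_{i=1}^k\frac{u_i\T b}{\sigma_i}\,v_i,
\qquad r_k=\norm{Ax_k-b}.
\]
Given $A$, $b$ and $k$, we want to approximate $x_k$ using few \emph{products},
that is, multiplications of a vector by $A$ or $A\T$.

Put $\gamma_k=\sigma_{k+1}/\sigma_k=1-g$ and $\kappa=\sigma_1/\sigma_k$.
Boutsidis and Magdon-Ismail~\cite[Theorem 5]{BM14} approximate $A_k$ by subspace
iteration and solve the regression with the approximation. For failure
probability about $\delta$, they use
\[
O\!\left(k+\frac{k\ln(n\kappa/(\varepsilon\delta))}{\ln(1/\gamma_k)}\right)
\quad\text{products to obtain}\quad
\norm{A\tilde x_k-b}\le r_k+\varepsilon\norm b,
\]
along with a bound on $\norm{\tilde x_k-x_k}$. They also show that an additive
error must occur if $A_k$ is approximated without looking at
$b$~\cite[Theorem 9]{BM14}.

\medskip\noindent{\bf Our contributions.}
In Section~\ref{sec:main} we give an algorithm that does look at $b$. It uses
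\[
O\!\left(k+\frac{k\ln(2n/k)+\ln(1/(\varepsilon\delta))}{\arccosh(1/\gamma_k)}\right)
\quad\text{products to obtain}\quad
\norm{A\tilde x_k-b}\le r_k,
\]
along with $\sigma_k\norm{\tilde x_k-x_k}\le\varepsilon r_k$
(Theorem~\ref{thm:main}). For small $g$ the denominator is about $\sqrt{2g}$ in
place of $g$. The condition number is gone, and $\varepsilon$ and $\delta$ are
paid for once rather than $k$ times. The residual bound needs no spectral gap.
Theorem~\ref{thm:lower} shows that, for constant $\delta$ and polynomially large
$n$, the number of products is optimal up to a constant factor in $k$, $n$,
$\gamma_k$ and $\varepsilon$ simultaneously. This remains so if additive error
is allowed.

\section{Related Work}
The best previous bounds that we know for a given $k$ come from putting a faster
low-rank approximation into the argument of~\cite{BM14}. Block Krylov
iteration~\cite{MM15} needs roughly $k\ln(n\kappa/\varepsilon)/\sqrt g$ products,
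so the square root of the gap is not new. For single-vector Krylov iteration,
Meyer, Musco and Musco~\cite{MMM24} prove a bound of the form
$(k\ln(1/g_{\min})+\ln(n/\varepsilon))/\sqrt g$, where $g_{\min}$ is the least
relative gap among the leading singular values; see also~\cite{CEMMR}. This is
infinite for repeated singular values, and the random perturbation that repairs
it brings back a term $k\ln(n\kappa/\varepsilon)/\sqrt g$. All these methods
ignore $b$, so their error is additive.

A second line of work reduces the problem to ridge regression or related linear
systems~\cite{FMMS16,AL17,JS19}. The input there is a threshold on the singular
values in place of $k$, and the error is again additive. Our gap-free guarantee
is modeled on~\cite[Definition 3.2]{AL17}. Our lower bound shows that turning $k$
into a threshold is itself expensive. Solvers that sample rows of $A$, such
as~\cite{JS19}, lie outside the product model, and their running times are not
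comparable with ours. Mor-Yosef and Avron~\cite{MA19} obtain additive error by
sketching. They remark that a relative error bound is probably unrealistic
without computing the top singular subspace.

The inequality $\norm{Ax-b}\le r_k$ alone is attained by $k$ steps of conjugate
gradients, also known as partial least squares~\cite{dJ93,PH02}. That iterate can
be far from $x_k$. We use the same polynomial factor as that analysis, one that
vanishes at the $k$ outliers~\cite{AL86}. We multiply it by a truncation of its
reciprocal series, as is done for a single repeated root in maximally flat filter
design~\cite{Her71}. Regularizing inside a Krylov space goes back
to~\cite{OS81}. What we constrain, however, is the norm of the coefficients of
the filter, and not that of the solution.

Simchowitz, El Alaoui and Recht~\cite{SER18} prove that $\Omega(k\ln n/\sqrt g)$
products are needed to \emph{output} $k$ approximate eigenvectors, when $n$ is
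polynomially large. For the detection of one spike see~\cite{SER17}, and for
low-rank approximation see~\cite{BN23,Z26}. A regression algorithm outputs a
single vector, so the bounds for subspaces do not apply to it. We borrow
from~\cite{SER18} the spiked Gaussian model and the use of a determinant as a
potential. Our new step shows that merely telling $k$ spikes from $k-1$ costs as
much. The noiseless form of this question is rank testing~\cite{SWYZ19}. For
linear systems, a lower bound proportional to $\ln(1/\varepsilon)$ is proved
in~\cite{DEM26}, in dimension about $1/\varepsilon$. We need one in dimension
polynomial in $\ln(1/\varepsilon)$, and we give a different argument.

\section{Preliminaries}
\noindent{\em Basic Notation.}
We write $\norm\cdot$ for the Euclidean and spectral norms, $e_i$ for the
coordinate vectors, and $V_k=[v_1,\dots,v_k]$. As in~\cite{BM14}, arithmetic is
exact, and the SVD of an $a\times d$ matrix costs $O(ad\min\{a,d\})$. We make no
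claim about floating-point stability.

\smallskip\noindent{\em Chebyshev Polynomials.}
The polynomial $T_j$ is bounded by $1$ in modulus on $[-1,1]$, increases on
$[1,\infty)$, and satisfies $T_j(\cosh t)=\cosh(jt)\ge e^{jt}/2$. Both
$T_{2j}(x)$ and $T_j(x)^2$ are polynomials of degree $j$ in $x^2$. For a
parameter $\gamma\in(0,1)$ we always write
\[
\phi=\arccosh(1/\gamma)\ \ge\ \max\{\ln(1/\gamma),\sqrt{2(1-\gamma)}\}.
\]
If $\gamma\ge1/2$, then also $\phi\le2\sqrt{1-\gamma}$. Since
$\cosh(jt)\ge\cosh^jt$ for integers $j\ge1$,
\begin{equation}\label{eq:cosh}
\gamma^{-1/j}\ge\cosh(\phi/j),\qquad \gamma^{-j}\le\cosh(j\phi).
\end{equation}

\smallskip\noindent{\em Random Matrix Theory.}
A Gaussian matrix has independent $\mathcal N(0,1)$ entries. A symmetric operator
$W$ on a subspace $\mathcal S\subseteq\R^n$ is \emph{GOE on $\mathcal S$} if, in
an orthonormal basis, its entries on and above the diagonal are independent
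centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ above it. This
law does not depend on the basis.

\begin{lemma}[{\cite[Theorems II.11 and II.13]{DS01}}]\label{lem:norm}
Let $t>0$. An $a\times d$ Gaussian matrix $G$ has
$\Pr\{\norm G>\sqrt a+\sqrt d+t\}\le e^{-t^2/2}$. If $a\ge d$, then
$\Pr\{\sigma_d(G)<\sqrt a-\sqrt d-t\}\le e^{-t^2/2}$. If $W$ is GOE on $\R^n$,
then $\Pr\{\norm W>2+t\}\le2e^{-nt^2/4}$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 10.4]{HMT11}}]\label{lem:pinv}
Let $G$ be a $k\times(k+d)$ Gaussian matrix with $d\ge4$. For $t\ge1$,
$\Pr\{\norm{G^\dagger}\ge et\sqrt{k+d}/(d+1)\}\le t^{-d}$.
\end{lemma}

The next fact follows by choosing a basis that starts with $v$. By induction, it
applies to each of a sequence of adaptively chosen orthonormal vectors,
conditionally on the earlier products.

\begin{lemma}\label{lem:goe}
Let $W$ be GOE on $\mathcal S$, let $v\in\mathcal S$ be a unit vector, and let
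$\mathcal S'=\mathcal S\cap v^\perp$. Write $Wv=\alpha v+y$ with
$y\in\mathcal S'$. Then $\alpha\sim\mathcal N(0,2/n)$, $y\sim\mathcal N(0,I/n)$
on $\mathcal S'$, the compression of $W$ to $\mathcal S'$ is GOE on
$\mathcal S'$, and the three are independent.
\end{lemma}

\section{Main Result}\label{sec:main}
The algorithm takes $A,b,k$ and parameters $\gamma,\varepsilon,\delta\in(0,1)$.
It never forms an approximation to $A_k$. Set
\[
p=\lceil6/\phi\rceil,\qquad \eta=(\gamma\varepsilon/4)^2,\qquad
D=2k+\left\lceil\frac{2\ln(1/\eta)}{p\phi}\right\rceil .
\]
\begin{enumerate}
\item Find $\theta$ with $\gamma\sigma_k\le\theta\le\sqrt\gamma\,\sigma_k$, using
Lemma~\ref{lem:theta} below.
\item Let $\psi$ be the polynomial with
$\psi(\sigma^2)=T_p(\sigma/\theta)^2/(2\theta^2)$. Starting from $b_0=b$, compute
\[
z_j=\psi(A\T A)A\T b_{j-1},\qquad b_j=Az_j,\qquad j=1,\dots,D.
\]
Put $Z=[z_1,\dots,z_D]$ and $B=[b_1,\dots,b_D]=AZ$.
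\item Return $\tilde x_k=Zc$, where $c\in\R^D$ is any vector with
\begin{equation}\label{eq:small}
\norm c\le2\eta,\qquad \norm{Bc-b}\le\min_{\norm{c'}\le\eta}\norm{Bc'-b}.
\end{equation}
\end{enumerate}
Step 2 amplifies the top $k$ singular directions and damps those below $\theta$.
A very short vector $c$ can therefore have almost no effect below $\theta$. The
point of the proof is that it can still fit the top $k$ components of $b$
exactly, wherever the top singular values lie.

Step 2 takes $2(p+1)D$ products, and Step 3 takes none. The number $b_i\T b_j$
depends only on $i+j$, so $B\T B$ and $B\T b$ are formed in time $O(mD)$. A
vector satisfying~\eqref{eq:small} is then found in time
$O(D^3)$.\footnote{The vector $c(\omega)=(B\T B+\omega I)^\dagger B\T b$
minimizes the residual among vectors of norm at most $\norm{c(\omega)}$, and among
all vectors if $\omega=0$. In an eigenbasis of $B\T B$, its nonzero coordinates
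have the form $a_j/(d_j+\omega)$ with $d_j>0$. List $\omega=0$ and the $O(D^2)$
positive values at which some coordinate has modulus in
$\{\eta/D,2\eta/D,\dots,3\eta\}$. Take the smallest listed $\omega$ with
$\norm{c(\omega)}\le2\eta$; the largest listed value qualifies. If $\omega>0$,
no coordinate moves by more than $\eta/D$ on passing to the preceding listed
value, so $\norm{c(\omega)}\ge\eta$.}

Any $\gamma\ge\gamma_k$ gives the guarantees stated in the introduction. The
theorem also covers smaller $\gamma$, and hence matrices with no gap. Split the
indices $k<i\le\rho$ into
\[
\mathcal M=\{i>k:\sigma_i>\gamma\sigma_k\},\qquad
\mathcal L=\{i>k:\sigma_i\le\gamma\sigma_k\},
\]
and let $P_{\mathcal L}=\sum_{i\in\mathcal L}v_iv_i\T$ and
$\Delta^2=\sum_{i\in\mathcal M}(u_i\T b)^2$.

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$, $1\le k<\rank(A)$ and
$\gamma,\varepsilon,\delta\in(0,1)$, and put
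\[
Q=k+\frac{k\ln(2n/k)+\ln(1/(\varepsilon\delta))}{\arccosh(1/\gamma)}.
\]
The algorithm uses $O(Q)$ products and runs in time
$O\big(Q\nnz(A)+(m+n)(Q+k^2)\ln(2Q)+\ln^3(1/\varepsilon)\big)$.
With probability at least $1-\delta$, for all $b\in\R^m$ at once,
\begin{align}
\norm{A\tilde x_k-b}&\le\norm{Ax_k-b},\label{eq:res}\\
\sigma_k\norm{P_{\mathcal L}\tilde x_k}&\le\varepsilon\norm{Ax_k-b},\label{eq:low}\\
\max\big\{\norm{A(\tilde x_k-x_k)},\ \sigma_k\norm{\tilde x_k-x_k}\big\}
&\le\varepsilon\norm{Ax_k-b}+2\Delta/\gamma.\label{eq:sol}
\end{align}
If $\gamma\ge\gamma_k$, then $\Delta=0$.
\end{theorem}

For $\gamma\ge\gamma_k$ the output is thus exactly $x_k$ whenever $r_k=0$.
Replacing $\varepsilon$ by $\varepsilon/\kappa$ adds only $\ln\kappa/\phi$ to $Q$
and gives the relative bound
\[
\frac{\norm{\tilde x_k-x_k}}{\norm{x_k}}\le\varepsilon\,\frac{r_k}{\norm{Ax_k}}.
\]
The relative bound in~\cite[Theorem 5]{BM14} is stated without a factor that
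depends on $b$, but it needs one. For $b=u_{k+1}$ we have $x_k=0$, while subspace
iteration almost surely returns a nonzero vector.

\subsection{Proof of Theorem~\ref{thm:main}}
Step 1 is a standard use of Chebyshev filtering with a Gaussian block, as
in~\cite{MM15}. It is the only random step, and it involves neither $b$ nor
$\varepsilon$.

\begin{lemma}\label{lem:theta}
With $O(Q)$ products and $O(n(Q+k^2)\ln(2Q)+mk^2)$ further operations, one can
compute a number $\theta$ that lies in $[\gamma\sigma_k,\sqrt\gamma\,\sigma_k]$
with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Draw an $n\times5k$ Gaussian matrix $S$, and let $a=(2/\delta)^{1/k}$. By
Lemmas~\ref{lem:norm} and~\ref{lem:pinv}, with probability at least $1-\delta$,
\[
\norm S\le\sqrt n+\sqrt{5k}+\sqrt{2k\ln a}\le5a\sqrt n,\qquad
\sigma_k(V_k\T S)\ge\sqrt k/(2a).
\]
Then $\norm S\le K\sigma_k(V_k\T S)$, where $K=10a^2\sqrt{n/k}$. Let
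$q=\lceil2\ln(3K)/\phi\rceil$ and store the blocks $(A\T A)^jS$ for $j\le q$.
This takes $10kq=O(Q)$ products.

For $t>0$ let $F_t=T_{2q}((A\T A)^{1/2}/t)$. Say that $t$ \emph{passes} if
$\sigma_k(F_tS)>\norm S$. Since $F_tS$ is a linear combination of the stored
blocks, a test costs $O(nkq+nk^2)$ operations and no products. If $t\ge\sigma_k$,
then $\sigma_k(F_t)\le1$, so $t$ fails. If $t\le\gamma^{1/4}\sigma_k$, then $t$
passes, because by~\eqref{eq:cosh},
\[
\sigma_k(F_tS)\ge\sigma_k(V_k\T F_tS)
\ge\tfrac12e^{q\phi/2}\sigma_k(V_k\T S)>\norm S.
\]
The number $t_0=\sigma_k(AS)/\norm S$ lies in $[\sigma_k/K,\sigma_k]$. Consider
the grid $t_0\gamma^{-j/4}$ for $-1\le j\le\lceil4\ln K/\ln(1/\gamma)\rceil$. Its
first point passes and its last point fails. It has $O(q^2)$ points, because
$\ln(1/\gamma)=\ln\cosh\phi=\Omega(\min\{\phi,\phi^2\})$. With $O(\ln(2q))$ tests,
bisection finds a point $t$ that passes while $t\gamma^{-1/4}$ fails. Then
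$\sqrt\gamma\,\sigma_k<t<\sigma_k$, and we return $\theta=\sqrt\gamma\,t$.
\end{proof}

Since $\ln(1/\gamma)\le\phi$, we have $pD=O(Q)$ and $D=O(k+\ln(1/\varepsilon))$.
The bounds on products and time follow. From now on assume that Step 1 succeeded.

Let $\beta_i=u_i\T b$ and $s_i=\sigma_i^2\psi(\sigma_i^2)$. Then
$b_j=\sum_is_i^j\beta_iu_i$ for $j\ge1$. If $c\in\R^D$ is the coefficient vector
of $f(s)=\sum_{j=1}^Dc_js^j$, then
\begin{equation}\label{eq:filter}
Zc=\sum_{i=1}^\rho f(s_i)\frac{\beta_i}{\sigma_i}v_i,\qquad
\norm{Bc-b}^2-r_k^2=\sum_{i=1}^\rho(1-f(s_i))^2\beta_i^2-\sum_{i>k}\beta_i^2 .
\end{equation}
The function $\sigma^2\psi(\sigma^2)$ lies between $0$ and $\sigma^2/(2\theta^2)$
on $[0,\theta]$, equals $1/2$ at $\theta$, and increases afterwards. Put
$\Gamma=e^{p\phi/2}\ge e^3>16$. As $\sigma_k/\theta\ge\cosh(\phi/2)$
by~\eqref{eq:cosh}, we have $s_k\ge\Gamma^2/8$. Hence
\begin{equation}\label{eq:order}
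s_1\ge\dots\ge s_k\ge2\Gamma,\qquad 0\le s_i\le s_k\quad\text{for }i>k.
\end{equation}
The next lemma needs no separation between the points $s_i$ and no upper bound on
them. This is why neither $g_{\min}$ nor $\kappa$ appears in the theorem.

\begin{lemma}\label{lem:poly}
There is a polynomial $f^*$ of degree at most $D$, with $f^*(0)=0$, such that
$f^*(s_i)=1$ for $i\le k$, $0\le f^*\le1$ on $[0,s_k]$, and the coefficient
vector of $f^*$ has norm at most $\eta$.
\end{lemma}
\begin{proof}
Let $w(s)=\prod_{i\le k}(1-s/s_i)$. For $|s|<s_k$, the reciprocal
$1/w(s)=\sum_{j\ge0}h_js^j$ is a product of geometric series, so all $h_j\ge0$.
With $d=D-k$, define
\[
f^*(s)=1-w(s)\sum_{j<d}h_js^j .
\]
It has degree less than $D$ and equals $1$ at $s_1,\dots,s_k$. For $|s|<s_k$ we
also have $f^*(s)=w(s)\sum_{j\ge d}h_js^j$, so $f^*(0)=0$. On $[0,s_k)$, where
$w>0$, the first formula gives $f^*\le1$ and the second gives $f^*\ge0$.

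The sum of the absolute values of the coefficients of a power series is
submultiplicative. By the second formula and~\eqref{eq:order}, for $f^*$ this sum
is at most
\[
\Big(1+\frac1{2\Gamma}\Big)^k\sum_{j\ge d}h_j
\le\frac{2^k\Gamma^{-d}}{w(\Gamma)}\le4^k\Gamma^{-d}\le\Gamma^{2k-D}\le\eta.
\qedhere
\]
\end{proof}

By~\eqref{eq:filter} and~\eqref{eq:order}, the coefficient vector $c^*$ of $f^*$
satisfies $\norm{Bc^*-b}\le r_k$. It is admissible in the minimum
in~\eqref{eq:small}, which proves~\eqref{eq:res}.

Now let $c$ be the vector chosen in Step 3, and write $f_i=f(s_i)$. For
$i\in\mathcal L$ we have $\sigma_i\le\theta$, so
$s_i\le\sigma_i^2/(2\theta^2)\le1/2$. Therefore
$|f_i|\le2\eta s_i/(1-s_i)\le2\eta\sigma_i^2/\theta^2$. As
$\theta\ge\gamma\sigma_k$,
\begin{equation}\label{eq:tail}
|f_i|\le2\eta,\qquad \frac{\sigma_k}{\sigma_i}|f_i|\le\frac{2\eta}\gamma\le\frac\varepsilon8
\qquad(i\in\mathcal L).
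\end{equation}
Since $\sum_{i\in\mathcal L}\beta_i^2\le r_k^2$, this proves~\eqref{eq:low}.

It remains to prove~\eqref{eq:sol}. The fit gains almost nothing on $\mathcal L$,
so by~\eqref{eq:res} it can lose almost nothing elsewhere. Precisely,
\eqref{eq:res}, \eqref{eq:filter} and~\eqref{eq:tail} give
\[
\sum_{i\notin\mathcal L}(1-f_i)^2\beta_i^2
\le\Delta^2+\sum_{i\in\mathcal L}2|f_i|\beta_i^2\le\Delta^2+4\eta r_k^2 .
\]
Write $\tilde x_k-x_k=\sum_i(d_i/\sigma_i)v_i$, where $d_i=(f_i-1)\beta_i$ for
$i\le k$ and $d_i=f_i\beta_i$ for $i>k$. By the triangle inequality,
$(\sum_{i\notin\mathcal L}d_i^2)^{1/2}\le2\Delta+2\sqrt\eta\,r_k$. Both
quantities on the left of~\eqref{eq:sol} are at most
\[
\Big(\sum_i\max\{1,\sigma_k/\sigma_i\}^2d_i^2\Big)^{1/2}
\le\frac{2\Delta+2\sqrt\eta\,r_k}{\gamma}+\frac\varepsilon8r_k
\le\frac{2\Delta}\gamma+\varepsilon r_k .
\]
Here we used $\sigma_k/\sigma_i\le1/\gamma$ outside $\mathcal L$,
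and~\eqref{eq:tail} on $\mathcal L$. This completes the proof. \qed

\section{Lower Bound: The Number of Products is Optimal}\label{sec:lower}
We now allow any randomized algorithm that knows $b,k,\gamma,\varepsilon$ and
learns about $A$ through at most $N$ adaptively chosen products. All other
computation is free. We ask only for
\begin{equation}\label{eq:weak}
\sigma_k\norm{\tilde x_k-x_k}\le\varepsilon\norm b .
\end{equation}
This is implied by~\eqref{eq:sol} with $\Delta=0$, and also by
$\norm{\tilde x_k-x_k}\le\varepsilon\norm{x_k}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,n_0>0$ with the following property. Let
$n\ge n_0$, $k\ge1$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/3]$. Suppose that
$k$, $\ln(1/\varepsilon)$, $1/\gamma$ and $1/(1-\gamma)$ are at most $n^{1/200}$.
If an algorithm achieves~\eqref{eq:weak} with probability at least $2/3$, for
every $b$ and every $A\in\R^{n\times n}$ with $0<\gamma_k\le\gamma$, then
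\[
N\ge c_0\,\frac{k\ln n+\ln(1/\varepsilon)}{\arccosh(1/\gamma)} .
\]
\end{theorem}

In this range $\phi\le\ln(2/\gamma)\le(\ln n)/100$. So for constant $\delta$ the
bound is $\Omega(Q)$, and it matches Theorem~\ref{thm:main}. We have not
optimized the exponent $1/200$, and we do not claim optimality for smaller $n$.

The hard inputs are symmetric, with a hidden block of order $n-k$ and a known
diagonal block of order $k$. From here on $n$ denotes the order of the hidden
block, which affects only constants. Let $\Lambda=n^{1/30}$, and define
$\lambda>1$ and $\tau$ by
\[
\lambda+1/\lambda=2\gamma^{-4},\qquad \tau=1-\lambda^{-2}\ge1-\gamma .
\]
By~\eqref{eq:cosh}, $\ln\lambda\le4\phi$. For large $n$, the numbers $k$,
$\lambda$, $2\gamma^{-5}$, $1/(1-\gamma)$ and $1/\tau$ are at most $\Lambda$. We
may assume $N+2\le\Lambda$, since otherwise the theorem holds. Every $o(1)$ below
refers to $n\to\infty$ and is uniform in the other parameters. The hidden block is
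\[
M=W+\frac\lambda nXX\T,
\]
where $W$ is GOE on $\R^n$ and $X\in\R^{n\times\ell}$ is independent of $W$.

\begin{lemma}\label{lem:spec}
Let $X$ be Gaussian with $0\le\ell\le k$, or let $X=\sqrt n\,e_1$ and $\ell=1$.
With probability $1-o(1)$, the matrix $M$ has $\ell$ eigenvalues that are at least
$2\gamma^{-3}$, and the others have modulus at most $\norm W\le2\gamma^{-1}$. In
the second case, also $\norm M\le2\gamma^{-5}$.
\end{lemma}
\begin{proof} This is proved in Appendix~\ref{app:spec}. \end{proof}

\subsection{The term $k\ln n$}
Suppose that $N\le k\ln n/(12000\phi)$. Let $X$ be Gaussian with
$\ell\in\{k-1,k\}$ columns, let $\nu=2\gamma^{-2}$, and take
\[
A=\diag(M,\nu,0,\dots,0),\qquad b=e_{n+1}.
\]
On the event of Lemma~\ref{lem:spec}, $\gamma_k\le\gamma$ and $\sigma_k\ge\nu$ in
both cases. If $\ell=k$ then $x_k=0$, and if $\ell=k-1$ then $x_k=b/\nu$.
By~\eqref{eq:weak}, the two laws of the output are at total variation distance at
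least $1/3-o(1)$. We show that, for every fixed random seed, this distance is at
most $1/14+o(1)$.

The idea is to hand the algorithm a spike whenever it comes close to finding one.
Each such gift will cost it about $(\ln n)/\phi$ products, and $k/100$ gifts will
say little about $\ell$.

\smallskip\noindent{\em A more informative experiment.}
We maintain a public record and a hidden pair, still denoted $(W,X)$. The record
determines a subspace $\mathcal S$, a positive semidefinite operator $H$ on
$\mathcal S$, and a counter $j$. The operator $W$ acts on $\mathcal S$, the matrix
$X$ has $\ell-j$ columns in $\mathcal S$, and the record determines
$M-(W+\frac\lambda nXX\T)$. Initially $\mathcal S=\R^n$, $H=0$ and $j=0$.

There are two kinds of steps. Each selects a unit vector $v\in\mathcal S$ and
replaces $\mathcal S$ by $\mathcal S'=\mathcal S\cap v^\perp$ and $W$ by $PWP$,
where $P$ projects onto $\mathcal S'$.
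\begin{itemize}
\item \emph{Product.} Let $v$ be the normalized projection of the algorithm's
query onto $\mathcal S$, or any unit vector in $\mathcal S$ if the projection is
zero. Record $\alpha\in\R$ and $y\in\mathcal S'$ defined by
$(W+\frac\lambda nXX\T)v=\alpha v+y$. These determine the answer to the query.
Replace $X$ by $PX$, and $H$ by
\begin{equation}\label{eq:H}
H'=(P+\lambda yv\T)H(P+\lambda yv\T)\T+\lambda^2yy\T .
\end{equation}
\item \emph{Disclosure.} Let $v$ be a top eigenvector of $H$, and let $a=X\T v$.
Record $Wv$ and $u=Xa/\norm a$. Replace $X$ by $XO$, where the columns of $O$ are
an orthonormal basis of $a^\perp$ chosen as a function of $a$. Note that
$XX\T=uu\T+(XO)(XO)\T$ and $v\T XO=0$. Restrict $H$ to $\mathcal S'$ and increase
$j$ by one.
\end{itemize}
Before each product we make disclosures until $\norm{I+H}\le\Lambda^4$. If this
calls for more than $J=\lfloor k/100\rfloor$ disclosures in total, we
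\emph{abort} after the $J$th. Unless we abort, the output is a function of the
record. At all times $\rank(H)\le N$.

Call the hidden pair \emph{regular} if, given the record, $W$ is GOE on
$\mathcal S$, the columns of $X$ have law $\mathcal N(0,I+H)$ on $\mathcal S$, and
all of these are independent. The initial pair is regular.

A disclosure preserves regularity exactly. Indeed, $v$ is an eigenvector of
$I+H$, say with eigenvalue $h$. So $a\sim\mathcal N(0,hI)$ is independent of
$PX$, and the law of $PX$ is invariant under rotations on the right. Together
with Lemma~\ref{lem:goe}, this gives the claim. It also shows that
\begin{equation}\label{eq:disc}
u=\sqrt h\,\chi_{\ell-j}\,v+u',
\end{equation}
where $\chi_d$ denotes a chi variable with $d$ degrees of freedom, and
$u'\sim\mathcal N(0,P(I+H)P)$ is independent of it. A product preserves
regularity approximately.

\begin{lemma}\label{lem:step}
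Suppose that the hidden pair is regular before a product step. Define the
\emph{ideal} law of this step by drawing $\alpha\sim\mathcal N(0,2/n)$ and
$y\sim\mathcal N(0,I/n)$ on $\mathcal S'$ independently, and then drawing a
regular hidden pair for $\mathcal S'$ and $H'$.
\begin{enumerate}
\item[(i)] The true joint law of $\alpha$, $y$ and the new hidden pair is within
total variation distance $O(\Lambda^{10}/\sqrt n)$ of the ideal law.
\item[(ii)] Under the ideal law, $\E\det(I+\tau H')\le\lambda^2\det(I+\tau H)$.
\end{enumerate}
\end{lemma}
\begin{proof} This is proved in Appendix~\ref{app:step}. \end{proof}

In the \emph{ideal experiment} every product step follows the ideal law, so the
hidden pair is always regular. A true step is a function of the record and the
hidden pair, and applying a function cannot increase total variation distance. By
induction and Lemma~\ref{lem:step}(i), the true and ideal experiments are at
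distance $O(N\Lambda^{10}/\sqrt n)=o(1)$. It suffices to study the ideal one.

\smallskip\noindent{\em Aborting is unlikely.}
Let $\Psi=\Lambda^{3j}\det(I+\tau H)$, which starts at $1$. A disclosure divides
the determinant by $1+\tau(h-1)\ge\tau h\ge\Lambda^3$, so it does not increase
$\Psi$. By Lemma~\ref{lem:step}(ii), the final value satisfies
\[
\E\Psi\le\lambda^{2N}\le e^{8\phi N}\le\Lambda^{k/50}\le\Lambda^{2(J+1)} .
\]
At an abort, $j=J$ and $\norm{I+H}>\Lambda^4$, so $\Psi\ge\Lambda^{3(J+1)}$. By
Markov's inequality this has probability at most $1/\Lambda=o(1)$.

\smallskip\noindent{\em The record says little about $\ell$.}
The ideal record depends on $\ell$ only through the chi variables
in~\eqref{eq:disc}. It can therefore be generated from independent variables
$\chi_\ell,\dots,\chi_{\ell-J+1}$ by a randomized procedure that does not know
$\ell$. If $J=0$, the two records have the same law. Otherwise $k\ge100$. The
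density of $\chi_{d+1}$ with respect to the law of $\chi_d$ is $x/\E\chi_d$. Also
$\operatorname{Var}\chi_d\le1$, by the Gaussian Poincar\'e inequality. So the
Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\chi_{d+1}\,\|\,\chi_d)
\le\frac{\operatorname{Var}\chi_d}{(\E\chi_d)^2}\le\frac1{d-1}.
\]
The divergence between the two records is thus at most $J/(k-J-1)\le1/98$. By
Pinsker's inequality their total variation distance is at most $1/14$. The true
outputs are then at distance at most $1/14+o(1)$, a contradiction. Hence
$N>k\ln n/(12000\phi)$.

\subsection{The term $\ln(1/\varepsilon)$}
If $\varepsilon>1/n$, the previous bound already proves the theorem. So let
$\varepsilon\le1/n$, and take
\[
M=W+\lambda e_1e_1\T,\qquad A=\diag(M,2\gamma^{-5}I_{k-1},0),\qquad b=e_1 .
\]
Work on the event of Lemma~\ref{lem:spec}, and let $(\mu,u)$ be the top eigenpair
of $M$. Then $\sigma_k=\mu$ and $\gamma_k\le\gamma$, and the hidden block of
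$x_k$ is $uu\T e_1/\mu$. Write $\mu=\xi+1/\xi$ with $\xi>1$.
By~\eqref{eq:cosh}, $1/\gamma\le\xi\le e^{5\phi}$. Moreover
$\lambda(u\T e_1)^2\ge\mu-\norm W\ge4/\Lambda$, so $|u\T e_1|\ge2/\Lambda$.
If~\eqref{eq:weak} holds, the hidden block $z$ of $\mu\tilde x_k$ therefore
satisfies
\begin{equation}\label{eq:approxeig}
\norm z\ge1/\Lambda,\qquad \norm{(M-\mu I)z}\le2\mu\varepsilon\le2\Lambda\varepsilon .
\end{equation}
We show that such an accurate eigenvector is out of reach.

Add $e_1$ as a first query and the output as a last one. We may assume that the
queries to $W$ are orthonormal vectors $w_1=e_1,w_2,\dots,w_L$, where $L=N+2$,
and that $z$ lies in the range of $V=[w_1,\dots,w_L]$. Let
$\alpha_t=w_t\T Ww_t$, let $y_t$ be the component of $Ww_t$ orthogonal to
$w_1,\dots,w_t$, and put $Y=[y_1,\dots,y_L]$. By the symmetry of $W$,
\[
WV=Y+VY\T V+V\diag(\alpha_t).
\]
Let $\hat y_t$ be the normalized component of $y_t$ orthogonal to
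$w_1,\dots,w_t,y_1,\dots,y_{t-1}$, and put $\hat Y=[\hat y_1,\dots,\hat y_L]$.
Then $\hat Y$ has orthonormal columns and $\hat Y\T e_1=0$. The matrix
$\hat Y\T Y$ is upper triangular. The matrices $Y\T V$ and $R=\hat Y\T V$ are
strictly upper triangular, and $\norm R\le1$. Hence
\[
\hat Y\T(M-\mu I)V=I-\mu R+R^2+F,
\]
where $F=\hat Y\T(Y-\hat Y)+R(Y-\hat Y)\T V+R\diag(\alpha_t)$ is upper triangular.

Given the past, $y_t$ has law $\mathcal N(0,I/n)$ on the complement of
$w_1,\dots,w_t$, by Lemma~\ref{lem:goe}. In forming $\hat y_t$ we remove fewer
than $\Lambda$ further directions, all fixed by the past. So by
Lemma~\ref{lem:norm}, with probability $1-o(1)$, all $\norm{y_t-\hat y_t}$ and
$|\alpha_t|$ are $O(\sqrt{\Lambda/n})$. Then $\norm F=O(\Lambda/\sqrt n)$. This
event does not involve $\mu$, and the rest of the argument is deterministic.

We have $\norm{(I-R/\xi)^{-1}}\le1/(1-\gamma)\le\Lambda$. So
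$F'=F(I-R/\xi)^{-1}$ is upper triangular with $\norm{F'}\le1/(2L)$, and
\[
I-\mu R+R^2+F=(I+F')\,\big(I-\xi(I+F')^{-1}R\big)\,(I-R/\xi).
\]
The matrix $(I+F')^{-1}R$ is strictly upper triangular, so the Neumann series for
the inverse of the middle factor has only $L$ terms. The inverse of the whole
product thus has norm at most
\[
\Lambda\sum_{i<L}\xi^i\Big(1-\frac1{2L}\Big)^{-i-1}\le2\Lambda^2\xi^L .
\]
It follows that $\norm z\le2\Lambda^2\xi^L\norm{(M-\mu I)z}$. With probability at
least $2/3-o(1)$ this holds together with~\eqref{eq:approxeig}, and then
\[
e^{5\phi L}\ge\xi^L\ge\frac1{4\Lambda^4\varepsilon}\ge\varepsilon^{-1/2}.
\]
So $N+2\ge\ln(1/\varepsilon)/(10\phi)\ge10$, which gives
$N\ge\ln(1/\varepsilon)/(20\phi)$. Averaging the two lower bounds proves
Theorem~\ref{thm:lower}. \qed

\appendix
\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
Results of this kind are known; see~\cite{SER18}. We derive the version we need
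from a banded form of Trotter's reduction~\cite{Tro84}. Consecutive numbers among
$2,2\gamma^{-1},2\gamma^{-2},\dots$ differ by at least $2/\Lambda$. By
Lemma~\ref{lem:norm}, with probability $1-o(1)$,
\[
\norm W\le2\gamma^{-1},\qquad \norm{X\T X/n-I}\le n^{-1/3}.
\]
As $XX\T$ is positive semidefinite of rank $\ell$, all but the top $\ell$
eigenvalues of $M$ have modulus at most $\norm W$.

Let $\ell\ge1$, and let $w_1,\dots,w_\ell$ be an orthonormal basis for the range
of $X$. For $t=1,\dots,n-\ell$, let $w_{t+\ell}$ be the normalized component of
$Ww_t$ orthogonal to $w_1,\dots,w_{t+\ell-1}$. In this basis $W$ has $2\ell+1$
nonzero diagonals. The vectors $w_t,\dots,w_{t+\ell-1}$ are determined before
$Ww_t$ is seen. So, by Lemma~\ref{lem:goe}, entry $(t+i,t)$ is a centered
Gaussian of variance at most $2/n$ for $0\le i<\ell$, and entry $(t+\ell,t)$ has
the law of $\chi_{n-t-\ell+1}/\sqrt n$.

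Let $G_d$ be the adjacency matrix of the path on $d$ vertices plus
$\lambda e_1e_1\T$. The positive vector $z=(\lambda^{-1},\dots,\lambda^{-d})$
satisfies
\begin{equation}\label{eq:path}
G_dz=(\lambda+1/\lambda)z-\lambda^{-d-1}e_d .
\end{equation}
Since $\norm z^2\ge d\lambda^{-2d}$, the top eigenvalue of $G_d$ is at least
$2\gamma^{-4}-1/d$. Take $d=\lceil\Lambda\rceil$. With probability $1-o(1)$, in
the leading $\ell d\times\ell d$ block of $W$, every Gaussian entry is within
$n^{-1/3}$ of $0$ and every chi entry is within $n^{-1/3}$ of $1$. The
corresponding block of $M$ is then within
$(2\ell+1+\lambda)n^{-1/3}\le1/\Lambda$ of $G_d\otimes I_\ell$ in norm. By
interlacing, $M$ has $\ell$ eigenvalues that are at least
$2\gamma^{-4}-2/\Lambda\ge2\gamma^{-3}$.

If $X=\sqrt n\,e_1$, then $M$ is tridiagonal in this basis. With probability
$1-o(1)$, each entry on the three diagonals has modulus at most the corresponding
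entry of $G_n$ plus $n^{-1/3}$. The matrix $G_n$ is symmetric and nonnegative, and
$G_nz\le2\gamma^{-4}z$ entrywise by~\eqref{eq:path}. So
$\norm{G_n}\le2\gamma^{-4}$, and
$\norm M\le2\gamma^{-4}+3n^{-1/3}\le2\gamma^{-5}$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\noindent{\em Part (i).}
Under both laws the new $W$ is GOE on $\mathcal S'$ and independent of everything
else, so we ignore it. Let $X'$ be the new $X$. By~\eqref{eq:H},
\[
I+H'=(P+\lambda yv\T)(I+H)(P+\lambda yv\T)\T\quad\text{on }\mathcal S'.
\]
The ideal law is therefore realized by drawing $\alpha$ and $y$ independently of
$X$ and setting $X'=(P+\lambda yv\T)X$.

Condition on $a=X\T v$, and put $s=\norm a^2$. Then $PX=\beta a\T+G$, where
$\beta=PHv/(1+v\T Hv)$, the columns of $G$ are independent $\mathcal N(0,C)$, and
$C$ is the Schur complement of $I+H$ on $\mathcal S'$. Recall that
$\norm{I+H}\le\Lambda^4$ and $\rank(H)\le\Lambda$. Since
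$I\preceq C\preceq I+PHP$,
\[
\norm\beta\le\Lambda^4,\qquad \tr(C+C^{-1}-2I)\le\tr H\le\Lambda^5 .
\]
Let $\alpha_0\sim\mathcal N(0,2/n)$ and $y_0\sim\mathcal N(0,I/n)$ be independent
of each other and of $G$. Given $a$, the two laws are
\[
\begin{array}{llll}
\text{true:}&\alpha=\alpha_0+\frac\lambda ns,&y=y_0+\frac\lambda n(s\beta+Ga),&X'=\beta a\T+G;\\[3pt]
\text{ideal:}&\alpha=\alpha_0,&y=y_0,&X'=\beta a\T+G+\lambda y_0a\T .
\end{array}
\]
Both are images of the same Gaussian under maps with unit Jacobian. At a true
sample, the logarithm of the ratio of the true density to the ideal one is
\[
\frac n4(\alpha^2-\alpha_0^2)+\frac n2(\norm y^2-\norm{y_0}^2)
-\lambda y\T C^{-1}Ga+\frac{\lambda^2s}2\,y\T C^{-1}y .
\]
Let $n'=\dim\mathcal S'$. As $Ga\sim\mathcal N(0,sC)$, the four terms have
expectations
\[
\frac{\lambda^2s^2}{4n},\quad
\frac{\lambda^2(s\tr C+s^2\norm\beta^2)}{2n},\quad
-\frac{\lambda^2sn'}n,\quad
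\frac{\lambda^2s\tr C^{-1}}{2n}+\frac{\lambda^4(s^2n'+s^3\beta\T C^{-1}\beta)}{2n^2}.
\]
So the conditional Kullback--Leibler divergence is at most
\[
\frac{\lambda^2s}{2n}\tr(C+C^{-1}-2I)
+\frac{s^2(\lambda^2+\lambda^2\norm\beta^2+\lambda^4)}{2n}
+\frac{\lambda^4s^3\norm\beta^2}{2n^2}.
\]
The variable $s$ is $1+v\T Hv\le\Lambda^4$ times a chi-square with at most
$\Lambda$ degrees of freedom. Hence $\E s^i=O(\Lambda^{5i})$ for $i\le3$, and the
average of the divergence over $a$ is $O(\Lambda^{20}/n)$. Forgetting $a$ cannot
increase the divergence, so Pinsker's inequality gives (i).

\smallskip\noindent{\em Part (ii).}
On $\mathcal S'$ define $K=I+\tau PHP$, $h=PHv$ and $z=\tau K^{-1}h$, and put
$t=v\T Hv-h\T z$. Taking a Schur complement,
\[
\det(I+\tau H)=(1+\tau t)\det K,\qquad
1+\tau t=(v-z)\T(I+\tau H)(v-z)\ge1+\norm z^2 .
\]
In particular $\norm z^2\le\tau t$. By~\eqref{eq:H},
\[
I+\tau H'=K+\tau\lambda(yh\T+hy\T)+\tau\lambda^2(1+v\T Hv)\,yy\T .
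\]
The determinant formula for a rank-two update gives
\[
\frac{\det(I+\tau H')}{\det K}=(1+\lambda z\T y)^2+\lambda^2\tau(1+t)\,y\T K^{-1}y .
\]
Now $y\sim\mathcal N(0,I/n)$ and $\tr K^{-1}\le n-1$. The expectation of the right
side is therefore at most
\[
1+\frac{\lambda^2\tau t}n+\lambda^2\tau(1+t)\frac{n-1}n
\le1+\lambda^2\tau(1+t)=\lambda^2(1+\tau t),
\]
because $1+\lambda^2\tau=\lambda^2$. This proves (ii). \qed

\end{document}
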